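# An exact jitter for the negative binomial distribution: making the median equal to the mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the noise used to jitter a count can be chosen so that the median of the jittered count equals the mean of the count, with no error term. We show that it can. For each $p$, we construct a single random variable $V$ such that $\mathrm{Median}(K+V)=rp/(1-p)$ for $K\sim\mathrm{NegBin}(r,p)$ and all $r>0$. The Poisson family is covered as well. No bounded jitter has this property, even for large $r$ only. In the Poisson case, such a $V$ with $\mathbb E[e^{bV}]<\infty$, $b>0$, exists if and only if $b<2.0888\ldots$, the smallest real part of a nonzero root of $e^w=1+w$. Two applications follow. The first is a robust estimator of the mean that is consistent at every parameter value. The second extends the construction to a large class of Lévy processes and to all discrete random walks with finite variance.

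**Keywords:** jittering, median, negative binomial distribution, Poisson distribution, Lévy process, random walk, robust estimation

**MSC 2020:** Primary 62E15; Secondary 60E07, 60E10, 60G51, 62F35

## 1. Introduction

Let $p\in(0,1)$ and $q:=1-p$. For $\lambda>0$, let $K_\lambda$ be the negative binomial random variable with mean $\lambda$ given by
$$\mathbb P(K_\lambda=k)=\frac{\Gamma(r+k)}{\Gamma(r)\,k!}\,q^rp^k,\quad k\in\mathbb N_0,\qquad r=\lambda q/p .$$
We also allow $p=0$, in which case $K_\lambda\sim\mathrm{Poisson}(\lambda)$. If $U\sim\mathrm{Uniform}(0,1)$ is independent of $K_\lambda$, then
$$\mathrm{Median}(K_\lambda+U)=\lambda+\frac12-\frac{1+p}{6q}+\mathcal O_p(\lambda^{-1}),\qquad\lambda\to\infty. \tag{1}$$
This is due to Coeurjolly and Rousseau-Trépanier (2020) for $p=0$ and to Ouimet (2023) for $p>0$.

In these results, the law of the jitter is fixed in advance. Our objective is to treat it as the unknown and to remove the error term in (1) altogether. Call $V$ an **exact jitter** if its law does not depend on $\lambda$ and
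$$\lambda\ \text{is a median of}\ K_\lambda+V\quad\text{for every }\lambda>0 .$$
One probability law must then offset both the skewness and the discreteness of a continuum of distributions.

In Section 2, we construct exact jitters for every $p\in[0,1)$ and study how light their right tail can be. Section 3.1 draws the consequences for robust estimation. Section 3.2 shows that exact jitters exist for many other convolution semigroups, with only two finite moments. Earlier work is discussed in Remark 1 and at the start of Section 3.1.

**Notations.** Jitters are always independent of the variables to which they are added. We write $C$ for a positive constant that may change from line to line, and $\hat f(t):=\int e^{itx}f(x)\,\mathrm dx$. A Lévy process $(X_s)_{s\ge0}$ has *exponent* $\Psi$ if $\mathbb E[e^{itX_s}]=e^{s\Psi(t)}$.

## 2. An exact jitter

For fixed $p$, the variables $K_\lambda-\lambda$ have the marginal laws of a centered Lévy process. We begin with a criterion that applies to such processes in general. It rests on the inversion formula of Gil-Pelaez (1951): for any real random variable $Y$,
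$$\mathbb E[\operatorname{sgn}Y]=\frac2\pi\lim_{\varepsilon\downarrow0,\,L\uparrow\infty}\int_\varepsilon^L\operatorname{Im}\mathbb E[e^{itY}]\,\frac{\mathrm dt}t. \tag{2}$$

**Lemma 1** (Exactness criterion). *Let $X$ be a Lévy process with exponent $\Psi$, mean zero and finite positive variance. Let $t_0\in(0,\infty]$ be such that $\Psi$ has no zero in $(0,t_0)$ and, as $t\uparrow t_0$, either $|\Psi(t)|\to\infty$ or $\Psi(t)$ tends to a negative real number. Let $B$ be bounded and continuous on $\{\operatorname{Re}z\le0\}$, analytic in the interior, and real on $(-\infty,0]$. If $V$ has a density and*
$$\mathbb E[e^{itV}]=\frac{t\Psi'(t)}{2\Psi(t)}\,B(\Psi(t))\,\mathbb 1_{\{|t|<t_0\}},\qquad t\ne0, \tag{3}$$
*then $\mathbb P(X_s+V\le0)=1/2$ for all $s\ge0$.*

*Proof.* By continuity, we may assume that $s>0$. For $\operatorname{Re}z\le0$ and $z\neq0$, put
$$H(z):=\int_{-\infty}^0\frac{B(z+u)\,e^{s(z+u)}}{z+u}\,\mathrm du .$$
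Then $H'(z)=B(z)e^{sz}/z$, and both $H$ and $H'$ are continuous up to the imaginary axis away from $0$. Since $|z+u|\ge|z|$, we have $|H(z)|\le\|B\|_\infty/(s|z|)$. Since $H$ is real on the negative axis, integrating $H'$ along the circular arc from $-|z|$ to $z$ gives $|\operatorname{Im}H(z)|\le\|B\|_\infty|\arg(-z)|$.

By (2) and (3),
$$\mathbb E[\operatorname{sgn}(X_s+V)]=\frac1\pi\Big[\operatorname{Im}H(\Psi(t))\Big]_{t\downarrow0}^{t\uparrow t_0}.$$
The limit at $t_0$ is zero by one of the two bounds above. The limit at $0$ is zero by the second bound, because $\Psi(t)\sim-\mathrm{Var}(X_1)t^2/2$. Finally, $X_s+V$ has no atom. ∎

**Remark 1.** Bayraktar and Nadtochiy (2015) consider a related linear problem for spectrally negative Lévy processes with a Gaussian component. Given a function $h$ supported on one side of the origin, their weak reflection principle produces a function $g$ supported on the other side with $\mathbb E[h(X_s)]=\mathbb E[g(X_s)]$ for all $s$. An exact jitter corresponds to such a pair for which $g-h$ is monotone with limits $\pm1$. This constraint is not addressed there, and it is the main difficulty here: $B$ has to be chosen so that (3) is a characteristic function.

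One asymmetric instance is classical. Add to an inverse Gaussian variable with mean and variance $\lambda$ a variable that is $0$ or $\chi^2_1$ with equal probabilities. The sum has a Birnbaum–Saunders law, whose median is $\lambda$; see Jørgensen et al. (1991) for this mixture. In that case (3) holds with $B\equiv1$.

For the negative binomial family, $\mathbb E[e^{w(K_\lambda-\lambda)}]=e^{\lambda\psi(w)}$ when $\operatorname{Re}w<\log(1/p)$, where
$$\psi(w):=\sum_{n\ge1}\frac{qp^{n-1}}n(e^{nw}-1-nw)=\frac qp\log\frac q{1-pe^w}-w,\qquad\psi'(w)=\frac{e^w-1}{1-pe^w}. \tag{4}$$
For $p=0$, this reads $\psi(w)=e^w-1-w$, with $\log(1/p)=\infty$. The tails of our jitters are governed by
$$b_p:=\sup\{\beta<\log(1/p):\ \psi(w)\ne0\text{ for }0<\operatorname{Re}w\le\beta\}.$$

**Lemma 2** (Zeros of $\psi$). *The only zero of $\psi$ in $\{\operatorname{Re}w\le0\}$ is a double zero at the origin, and $b_p>0$. If $p\ge1/5$, then $b_p=\log(1/p)$. Moreover, $b_0=2.0888\ldots$ is the real part of the unique root of $e^w=1+w$ with $2\pi<\operatorname{Im}w<3\pi$.*

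*Proof.* See Appendix A. ∎

**Theorem 1** (Exact jitter). *Let $p\in[0,1)$, $\beta\in(0,b_p)$ and $\theta:=\psi(\beta)$. Let $G$ be the gamma distribution function with shape $m\in\mathbb N$ and rate $\theta$. If $m$ is large enough, depending only on $p$ and $\beta$, then*
$$F(x):=\frac12+\frac x2\sum_{k\in\mathbb N_0,\ k>x}\frac{G(k-x)}{k-x}\,\mathbb P(K_{k-x}=k),\qquad x\in\mathbb R, \tag{5}$$
*is the distribution function of a random variable $V$ with a continuous, strictly positive density, and*
$$\mathrm{Median}(K_\lambda+V)=\lambda\qquad\text{for all }\lambda>0 .$$
*Furthermore, if $\alpha$ is the negative root of $\psi(\alpha)=\theta$, then*
$$\mathbb E[e^{wV}]=\frac{w\psi'(w)}{2\psi(w)}\Big(\frac\theta{\theta-\psi(w)}\Big)^m,\qquad\alpha<\operatorname{Re}w<\beta. \tag{6}$$

*Proof.* See Appendix A. ∎

**Remark 2.** Both ingredients of (1) are visible in $V$. The right-hand side of (6) vanishes on $2\pi i\mathbb Z\setminus\{0\}$, so the fractional part of $V$ is uniform. Expanding it at $w=0$ gives $\mathbb E[V]=(1+p)/(6q)$.

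Once $F$ is known to be a distribution function, its exactness can also be seen directly. Insert (5) in $\mathbb E[F(\lambda-K_\lambda)]$ and group the terms according to $n=K_\lambda+k$. With $K'_{n-\lambda}$ independent of $K_\lambda$, this gives
$$\mathbb P(K_\lambda+V\le\lambda)-\frac12=\frac12\sum_{n>\lambda}\frac{G(n-\lambda)}{n-\lambda}\,\mathbb E\big[(\lambda-K_\lambda)\mathbb 1_{\{K_\lambda+K'_{n-\lambda}=n\}}\big].$$
Given $K_\lambda+K'_{n-\lambda}=n$, the variable $K_\lambda$ is beta-binomial (binomial if $p=0$) with mean $\lambda$. Hence every term is zero.

The jitters of Theorem 1 have exponential tails. The next result shows that no exact jitter is bounded, or even has a Gaussian right tail.

**Theorem 2** (Tails of exact jitters). *Let $V$ be any real random variable such that $\lambda$ is a median of $K_\lambda+V$ for all sufficiently large $\lambda$.*

1. *If $p\in(0,1)$, then $\mathbb E[e^{bV}]=\infty$ for all $b>\log(1+2/p)$.*
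2. *If $p=0$, then $\mathbb E[e^{b_0V}]=\infty$.*

*Proof.* See Appendix B. ∎

Since constants can be absorbed in $V$, no jitter that is bounded above makes the error in an expansion like (1) vanish eventually. By Theorem 1, an exact jitter with $\mathbb E[e^{bV}]<\infty$ exists for every $b\in(0,b_p)$. The threshold $b_0$ is therefore sharp in the Poisson case. For $p>0$, we only locate the threshold between $b_p$ and $\log(1+2/p)$. When $p\ge1/5$, the lower end is already the decay rate of $K_\lambda$ itself.

## 3. Applications

We now use Theorem 1 for estimation, and then apply Lemma 1 beyond the negative binomial family.

### 3.1. Robust estimation of the mean

For the Poisson distribution, $\mathrm{Median}(K_\lambda)-\lambda$ lies in $[-\log2,1/3)$, as conjectured by Chen and Rubin (1986) and proved by Choi (1994). It has no limit as $\lambda\to\infty$ (Adell and Jodrá, 2005). Uniform jittering goes back to Stevens (1950) and was brought to quantile regression for counts by Machado and Santos Silva (2005). It damps these fluctuations without removing them. Indeed, Coeurjolly and Rousseau-Trépanier (2020) showed that $\lambda$ times the error in (1) oscillates asymptotically between $-8/405$ and $4/135$ when $p=0$.

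Those authors built a robust estimator on this expansion. So did Ouimet (2023) for the negative binomial distribution, and Denakpo and Ouimet (2026) for the Skellam distribution. These estimators are calibrated in the limit of large counts. Exact calibration is possible by numerically inverting the nonlinear map $\lambda\mapsto\mathrm{Median}(K_\lambda+U)$. This underlies the estimators of Maronna and Yohai (2021) and the classical randomized median-unbiased estimators (Lehmann and Romano, 2005, Section 3.5). With an exact jitter, there is nothing to invert.

**Corollary 1.** *Let $p\in[0,1)$ and let $V$ be as in Theorem 1. Let $\hat\lambda_n$ be the sample median of $n$ independent copies of $K_\lambda+V$. For every fixed $\lambda>0$, the estimator $\hat\lambda_n$ is strongly consistent, it is median-unbiased for odd $n$, and*
$$\sqrt n\,(\hat\lambda_n-\lambda)\xrightarrow{\ d\ }\mathrm{Normal}(0,\tau_\lambda^2),\qquad n\to\infty .$$
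*Moreover, $\tau_\lambda^2/\mathrm{Var}(K_\lambda)\to\pi/2$ as $\lambda\to\infty$, which is the same limit as for the uniform jitter.*

*Proof.* Let $f$ be the density of $V$. Then $K_\lambda+V$ has median $\lambda$ and a continuous positive density. The claims for fixed $\lambda$ are thus standard properties of sample medians (see van der Vaart, 1998, Chapter 21), with
$$\frac1{2\tau_\lambda}=\sum_k\mathbb P(K_\lambda=k)f(\lambda-k).$$
By the local limit theorem, $\sqrt{2\pi\mathrm{Var}(K_\lambda)}\,\mathbb P(K_\lambda=k)$ is uniformly bounded, and it tends to $1$ uniformly for bounded $|k-\lambda|$. Also, $f$ decays exponentially by (10) below, and $\sum_{k\in\mathbb Z}f(\lambda-k)=1$ by Remark 2. The last claim follows. ∎

Because $V$ does not depend on $\lambda$, Theorem 1 also applies when the mean varies with covariates and $p$ does not. The conditional median of the jittered count is then exactly the conditional mean of the count. The randomization can also be averaged out: the convex $1$-Lipschitz loss $L(u):=\mathbb E|u+V|$ satisfies $\operatorname{argmin}_a\mathbb E[L(K_\lambda-a)]=\lambda$ for all $\lambda>0$.

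Here $p$ is known and $r$ varies. If instead $r$ is fixed and $p$ varies, no jitter makes the median equal to the mean. Indeed, as $p\to1$, the ratio $(K_\lambda+V)/\lambda$ converges in law to a gamma variable with mean $1$, whose median is less than $1$.

### 3.2. Exact jitters for Lévy processes and random walks

The proof of Theorem 1 uses exponential moments. The next theorem needs only a finite variance. No lower-order moment would do: for a centered spectrally positive stable process of index $a\in(1,2)$, we have $\mathbb P(X_s+V\le0)\to1/a$ as $s\to\infty$, for every $V$.

**Theorem 3.** *Let $X$ be a Lévy process with exponent $\Psi$, mean zero and finite positive variance. Assume one of the following.*

- *(a) For some $\varepsilon,\zeta>0$, one of the functions $1/\Psi(t)$, $e^{\Psi(t)}$, $\Psi(t)+\zeta$ is $\mathcal O(t^{-\varepsilon})$ as $t\to\infty$.*
- *(b) $\Psi(t)$ is real for some $t>0$.*

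*Then there is a random variable $V$ with a strictly positive density such that $\mathrm{Median}(X_s+V)=0$ for all $s\ge0$.*

Condition (a) holds whenever $X$ has a Gaussian component. It also holds for every centered subordinator, since $|\Psi(t)|/t$ then has a positive limit. For random walks, we obtain the following.

**Corollary 2.** *Let $Y_1,Y_2,\dots$ be i.i.d. with finite positive variance. Assume that $Y_1$ is discrete, or that its characteristic function is $\mathcal O(|t|^{-\varepsilon})$ for some $\varepsilon>0$. Then there is a random variable $V$ with a strictly positive density such that*
$$\mathrm{Median}(Y_1+\dots+Y_n+V)=n\,\mathbb E[Y_1]\qquad\text{for all }n\in\mathbb N_0 .$$

*Proof of Theorem 3.* We construct signed solutions of (3) that are close to wide Laplace densities. We then mix them so that the wider ones absorb the errors of the narrower ones. Errors are measured through the monotone majorant $f^*(x):=\sup_{|y|\ge x}|f(y)|$, a device that goes back to Beurling (1949).

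*Step 1: a cutoff.* Rescale time so that $\mathrm{Var}(X_1)=2$. By the Lévy–Khintchine formula, $\Psi''=-2\varphi_2$ for a characteristic function $\varphi_2$. Hence $\Psi'(t)=-2t\varphi_1(t)$ and $\Psi(t)=-t^2\varphi_0(t)$, where
$$\varphi_1(t):=\int_0^1\varphi_2(ut)\,\mathrm du,\qquad\varphi_0(t):=2\int_0^1(1-u)\varphi_2(ut)\,\mathrm du$$
are also characteristic functions. For $t\ne0$,
$$\frac{t\Psi'}{2\Psi}=\frac{\varphi_1}{\varphi_0},\qquad t\varphi_1'=\varphi_2-\varphi_1,\qquad t\varphi_0'=2(\varphi_1-\varphi_0). \tag{7}$$

If $\Psi(t_1)=0$ for some $t_1>0$, then $e^{it_1X_s}=1$ almost surely, so $\Psi$ has period $t_1$. This is impossible under (a). In that case, we take $t_0=\infty$ and, according to which of the three functions decays,
$$R(z):=\frac1{1-z},\qquad R(z):=e^z,\qquad\text{or}\qquad R(z):=\frac{\zeta+z}{\zeta-z}.$$
Under (b), there is a finite $t_0$ such that $\Psi$ has no zero in $(0,t_0]$ and $\Psi(t_0)=-\zeta$ is negative real. This is clear if $\Psi$ has no positive zero. Otherwise, take half of the smallest one and use $\Psi(t_0)=\Psi(-t_0)=\overline{\Psi(t_0)}$. We then use the third choice of $R$.

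In all cases, $R(0)=1$, the functions $R,R',R''$ are bounded on $\{\operatorname{Re}z\le0\}$, and
$$|\Psi(t)|\ge C^{-1}\min(t^2,1),\qquad|t|<t_0. \tag{8}$$
Put $\rho(t):=R(\Psi(t))^N\mathbb 1_{\{|t|<t_0\}}$. Since $|\Psi'(t)|\le2|t|$ and $|\Psi''|\le2$, we can fix an integer $N\ge3$ so that $\rho\in C^2(\mathbb R)$ and $\rho,\rho',\rho''$ are $\mathcal O(|t|^{-10})$. Products containing $\rho$ or $\rho'$ are understood to vanish for $|t|\ge t_0$.

*Step 2: $\varphi_1\rho/\varphi_0=\hat\kappa$ for a bounded function $\kappa$ with $\int_0^\infty\kappa^*<\infty$.* Let $\mathcal W:=\{\hat f:f\in L^1(\mathbb R)\}$. This algebra contains the Sobolev space $H^1(\mathbb R)$ and is stable under multiplication by characteristic functions. By Wiener's lemma (Wiener, 1932), if a characteristic function has no zero on a compact interval, then its reciprocal agrees there with an element of $\mathcal W$.

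Let $\chi$ be smooth, compactly supported in $(-t_0,t_0)$, and equal to $1$ near $0$. Let $u\in\{\rho,t\rho'\}\subset H^1(\mathbb R)$ and $j\in\{1,2\}$. Then $\chi u/\varphi_0^j\in\mathcal W$ by Wiener's lemma. By (8), we have $1/\varphi_0=\mathcal O(t^2)$ and $(1/\varphi_0)'=\mathcal O(|t|^3)$ away from $0$, so $(1-\chi)u/\varphi_0^j\in H^1(\mathbb R)$. Therefore $u/\varphi_0^j\in\mathcal W$.

In particular, $\varphi_1\rho/\varphi_0=\hat\kappa$ for some $\kappa\in L^1(\mathbb R)$, and by (7),
$$(t\hat\kappa)'=\frac{\varphi_2\rho}{\varphi_0}-\frac{2\varphi_1(\varphi_1-\varphi_0)\rho}{\varphi_0^2}+\frac{\varphi_1t\rho'}{\varphi_0}\in\mathcal W .$$
As $\hat\kappa=\mathcal O(|t|^{-8})$, the function $\kappa$ is $C^1$ and vanishes at infinity. The Fourier transform of $x\kappa'(x)$ is $-(t\hat\kappa)'$, so $x\kappa'(x)$ is integrable. The claim now follows from $\kappa^*(x)\le\int_{|y|\ge x}|\kappa'(y)|\,\mathrm dy$.

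*Step 3: signed solutions.* For $a\ge1$, define the real function $f_a$ by
$$\hat f_a:=\frac{\hat\kappa\,\rho}{1-a^2\Psi}.$$
Let $\ell_j(x):=2^{-j-1}e^{-|x|/2^j}$ and $E_a(y):=af_a(ay)-\ell_0(y)$. We claim that
$$E_a^*(0)+\int_0^\infty E_a^*(y)\,\mathrm dy\longrightarrow0,\qquad a\to\infty. \tag{9}$$

The Fourier transform of $af_a(a\,\cdot)$ is $\hat\kappa(t/a)\hat g_a(t)$, where
$$\hat g_a(t):=\frac{\rho(t/a)}{1-\Psi_a(t)},\qquad\Psi_a(t):=a^2\Psi(t/a).$$
We have $|\Psi_a'(t)|\le2|t|$ and $|\Psi_a''|\le2$. For $|t|<at_0$, the bounds $\operatorname{Re}\Psi_a\le0$ and (8) give
$$|1-\Psi_a(t)|\ge C^{-1}\min(1+t^2,a^2)\ge C^{-1}\frac{1+t^2}{1+(t/a)^2}.$$
By the decay of $\rho,\rho',\rho''$, it follows that $\hat g_a$ and its first two derivatives are bounded by $C/(1+t^2)$, uniformly in $a$. In particular, $|g_a(y)|\le C/(1+y^2)$.

Since $\hat\kappa(t/a)\hat g_a(t)\to1/(1+t^2)=\hat\ell_0(t)$, dominated convergence yields $E_a^*(0)\to0$. Next, $af_a(a\,\cdot)$ is the convolution of $a\kappa(a\,\cdot)$ with $g_a$. Splitting the convolution integral at $\pm|y|/2$ gives
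$$E_a^*(y)\le\frac C{1+y^2}+Ca\,\kappa^*(ay/2),\qquad y\geq 0.$$
Thus, for any $L>0$,
$$\int_0^\infty E_a^*\le LE_a^*(0)+\frac CL+C\int_{aL/2}^\infty\kappa^* .$$
Letting $a\to\infty$ and then $L\to\infty$ proves (9).

*Step 4: a positive mixture.* Since $\mathbb 1_{\{|y|\le2^i\}}\le e\,2^{i+1}\ell_i(y)$, we have
$$|E_a|\le2eE_a^*(0)\,\ell_0+\sum_{i\ge1}e\,2^{i+1}E_a^*(2^{i-1})\,\ell_i .$$
The coefficients sum to at most $2eE_a^*(0)+8e\int_0^\infty E_a^*$. Take $a=2^j$ and undo the scaling. By (9), there are $j_0\in\mathbb N$ and a nonnegative matrix $(Q_{ji})_{i,j\ge j_0}$, with row sums at most $1/2$, such that
$$|f_{2^j}-\ell_j|\le\sum_{i\ge j_0}Q_{ji}\,\ell_i,\qquad j\ge j_0 .$$
Put $\omega_i:=\sum_{n\ge0}(Q^n)_{j_0i}$ and $S:=\sum_i\omega_i\in[1,2]$. Then $\omega_i-(\omega Q)_i=\mathbb 1_{\{i=j_0\}}$, so
$$\sum_j\omega_jf_{2^j}\ \ge\ \sum_i\big(\omega_i-(\omega Q)_i\big)\ell_i\ =\ \ell_{j_0}\ >\ 0 .$$
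The series converge uniformly and in $L^1$, and each $f_{2^j}$ has integral $1$. Hence $S^{-1}\sum_j\omega_jf_{2^j}$ is a strictly positive probability density. Its characteristic function is (3) with
$$B(z)=\frac{R(z)^{2N}}S\sum_{j\ge j_0}\frac{\omega_j}{1-4^jz}.$$
Lemma 1 now applies. The median is unique because the density is positive. ∎

*Proof of Corollary 2.* Let $\varphi$ be the characteristic function of $Y_1-\mathbb E[Y_1]$, and let $X$ be the compound Poisson process with exponent $\Psi=\varphi-1$. If $\varphi(t)=\mathcal O(|t|^{-\varepsilon})$, then (a) holds with $\zeta=1$.

If $Y_1$ is discrete, then $\operatorname{Im}\varphi$ is an absolutely convergent sine series, so its mean value on $(0,\infty)$ is zero. If it had no positive zero, it would have constant sign there, and its mean square would be zero as well. Parseval's identity would then force $\operatorname{Im}\varphi\equiv0$, a contradiction. Thus (b) holds.

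In both cases, Theorem 3 provides $V$ such that, for all $s\ge0$,
$$\sum_{n\ge0}\frac{s^n}{n!}\Big\{\mathbb P\big(Y_1+\dots+Y_n+V\le n\,\mathbb E[Y_1]\big)-\frac12\Big\}=0 .$$
Every coefficient of this power series must vanish. ∎

## Appendix A. Construction of the exact jitter

*Proof of Lemma 2.* By (4), $1+\psi(w)/w=\int_0^\infty e^{wy}\bar\nu(y)\,\mathrm dy$, where $\bar\nu(y):=\sum_{n>y}qp^{n-1}/n$ is a probability density. This integral has modulus less than $1$ when $\operatorname{Re}w\le0$ and $w\ne0$. Together with $\psi(0)=\psi'(0)=0$ and $\psi''(0)=1/q$, this proves the first claim.

For $\beta<\log(1/p)$, the function $\psi(w)+w$ is bounded on $\{\operatorname{Re}w\le\beta\}$. So $\psi$ has finitely many zeros there, and $b_p>0$. By strict convexity and conjugation symmetry, it remains to study zeros $w=x+iy$ with $x,y>0$.

Let $p\ge1/5$ and $\mu:=p/q\ge1/4$. At a zero with $x<\log(1/p)$, we have $\arg(1-pe^w)=-\mu y\in(-\pi/2,0)$. This forces $\sin y>0$ and $y<2\pi$, hence $y<\pi$. The triangle with vertices $0$, $1$ and $pe^w$ then has two angles equal to $y$ and $\mu y$, so $(1+\mu)y<\pi$. On the other hand, $\psi(w)=0$ and Taylor's formula give
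$$0=qe^{-\mu w}+pe^w-1=w^2\Big\{q\int_{-\mu}^0(u+\mu)e^{wu}\,\mathrm du+p\int_0^1(1-u)e^{wu}\,\mathrm du\Big\}.$$
This is impossible, because $e^{wu}$ stays in a sector of opening $(1+\mu)y<\pi$.

Now let $p=0$. For $y>0$, we have $\operatorname{Im}\psi(w)=0$ exactly when $\sin y>0$ and
$$w=w(y):=\log\frac y{\sin y}+iy .$$
Along these curves,
$$\psi(w(y))=y\cot y-1-\log\frac y{\sin y},\qquad\frac{\mathrm d}{\mathrm dy}\psi(w(y))=-\frac{(y-\sin y\cos y)^2+\sin^4y}{y\sin^2y}<0 .$$
Thus $\psi(w(y))$ decreases from $0$ to $-\infty$ on $(0,\pi)$, and from $+\infty$ to $-\infty$ on $(2\pi,3\pi)$. The zero with the smallest positive imaginary part is therefore $w(y_0)$, for a unique $y_0\in(2\pi,3\pi)$.

Every zero satisfies $e^{2x}-(1+x)^2=y^2$, and the left-hand side increases with $x>0$. Hence $b_0=\operatorname{Re}w(y_0)$. Numerically, $w(y_0)\approx2.0888+7.4615\,i$. ∎

*Proof of Theorem 1.* Put
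$$A(w):=\frac{w\psi'(w)}{2\psi(w)},\qquad B(z):=\Big(\frac\theta{\theta-z}\Big)^m,\qquad M(w):=A(w)B(\psi(w)),$$
with $m\ge2$. On the strip $\alpha\le\operatorname{Re}w\le\beta$, the functions $\psi'$ and $\psi(w)+w$ are bounded. By Lemma 2, $A$ is analytic and bounded there. Moreover, $A(0)=1$ and $A>0$ on $[\alpha,\beta]$.

In the open strip, $\operatorname{Re}\psi(w)\le\psi(\operatorname{Re}w)<\theta$. So $M$ is analytic there, and it is $\mathcal O(|w|^{-m})$ at infinity. Consequently,
$$f(x):=\frac1{2\pi}\int_{\mathbb R}M(v+it)\,e^{-(v+it)x}\,\mathrm dt \tag{10}$$
does not depend on $v\in(\alpha,\beta)$. The function $f$ is real, continuous and $\mathcal O(e^{-vx})$ for each such $v$. By Fourier inversion, $\int e^{wx}f(x)\,\mathrm dx=M(w)$ in the open strip. In particular, $\int f=1$.

*Positivity.* We use the saddlepoint method (Daniels, 1954), uniformly in $x\in\mathbb R$. For $v\in[\alpha,\beta]$, write
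$$\eta:=\theta-\psi(v),\qquad D_v(t):=\psi(v+it)-\psi(v),\qquad\sigma_v^2:=\psi'(v)^2+\eta\,\psi''(v).$$
Note that $\sigma_v^2$ is continuous and positive on $[\alpha,\beta]$.

The ratio $\psi'(v)/\eta$ tends to $-\infty$ at $\alpha$ and to $+\infty$ at $\beta$. Given $x$, we can therefore choose $v\in(\alpha,\beta)$ with $m\psi'(v)/\eta=x$. The substitution $t=\eta u/\sqrt m$ in (10) shows that $f(x)$ is a positive multiple of
$$I_m(v):=\int_{\mathbb R}A(v+it)\Big(1-\frac{D_v(t)}\eta\Big)^{-m}e^{-i\sqrt m\,\psi'(v)u}\,\mathrm du .$$
For bounded $u$, and uniformly in $v$,
$$\frac{D_v(t)}\eta=\frac{i\psi'(v)u}{\sqrt m}-\frac{\eta\,\psi''(v)u^2}{2m}+\mathcal O(m^{-3/2}).$$
Hence the integrand converges to $A(v)e^{-\sigma_v^2u^2/2}$ as $m\to\infty$, uniformly in $v$ and locally uniformly in $u$.

To dominate the integrand, note from (4) that $\operatorname{Re}D_v(t)\le0$. Equality holds only for $t\in2\pi\mathbb Z$, where $D_v(t)=-it$. So the function
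$$(v,t)\longmapsto\frac{|D_v(t)|^2-2\eta\operatorname{Re}D_v(t)}{t^2}$$
is positive for $t\neq0$. It extends continuously to the compact set $[\alpha,\beta]\times[-\infty,\infty]$, with value $\sigma_v^2$ at $t=0$ and value $1$ at $t=\pm\infty$. It is therefore bounded below by some $c>0$. This gives
$$\Big|1-\frac{D_v(t)}\eta\Big|^{-m}\le\Big(1+\frac{cu^2}m\Big)^{-m/2}\le\frac1{1+cu^2/2}.$$
It follows that $I_m(v)\to\sqrt{2\pi}A(v)/\sigma_v$ uniformly in $v$, and this limit is bounded away from zero. Thus $f>0$ on $\mathbb R$ for all large $m$.

Let $V$ have density $f$. Then (6) holds. Lemma 1, with $\Psi(t)=\psi(it)$ and $t_0=\infty$, gives $\mathbb P(V\le0)=1/2$ and $\mathbb P(K_\lambda+V\le\lambda)=1/2$ for all $\lambda>0$. The median is unique because $f>0$.

*The distribution function.* For $\varepsilon>0$, let
$$g_\varepsilon(x):=x\sum_{k\in\mathbb N_0,\ k>x}e^{-\varepsilon(k-x)}\frac{G(k-x)}{k-x}\,\mathbb P(K_{k-x}=k).$$
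This function is continuous, because $G(s)/s$ is bounded and vanishes as $s\downarrow0$. Substituting $s=k-x$ in each term shows that $g_\varepsilon$ is integrable and that
$$\hat g_\varepsilon(t)=\int_0^\infty e^{-\varepsilon s}\frac{G(s)}s\,\mathbb E\big[(K_s-s)e^{it(K_s-s)}\big]\,\mathrm ds=\psi'(it)\,\frac{B(\psi(it)-\varepsilon)}{\varepsilon-\psi(it)}.$$
Since $g_\varepsilon(0)=0$, Fourier inversion gives
$$g_\varepsilon(x)=\frac1{2\pi}\int_{\mathbb R}(e^{-itx}-1)\hat g_\varepsilon(t)\,\mathrm dt .$$
Let $\varepsilon\downarrow0$. The left-hand side tends to $2F(x)-1$ by monotone convergence. On the right, $|\hat g_\varepsilon(t)|\le2|M(it)/t|$ and $\hat g_\varepsilon(t)\to-2M(it)/(it)$. Hence
$$F(x)-\frac12=\frac1{2\pi}\int_{\mathbb R}\frac{1-e^{-itx}}{it}M(it)\,\mathrm dt=\int_0^xf(y)\,\mathrm dy ,$$
which proves that $F(x)=\mathbb P(V\le x)$. ∎

## Appendix B. Proof of the tail bounds

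We first prove a converse to Lemma 1: every exact jitter with an exponential moment has a transform of the shape (3).

By (4), $t\mapsto\operatorname{Im}\psi(it)$ is a decreasing bijection of $\mathbb R$. The curve $\mathcal C:=\psi(i\mathbb R)$ is therefore a graph over the imaginary axis, and it meets the real axis only at $0$. It lies in the strip $-\gamma\le\operatorname{Re}z\le0$, where
$$\gamma:=\frac qp\log\frac{1+p}q\quad\text{if }p>0,\qquad\gamma:=2\quad\text{if }p=0 .$$
Let $\Omega$ be the open region to the left of $\mathcal C$. Then
$$\{\operatorname{Re}z<-\gamma\}\cup(-\infty,0)\subset\Omega. \tag{11}$$
We also write $w_k:=(2k+1)\pi i$ for $k\in\mathbb N_0$.

**Lemma 3.** *Suppose that $\lambda$ is a median of $K_\lambda+V$ for all $\lambda>\lambda_0$, and that $\mathbb E[e^{bV}]<\infty$ for some $b>0$. Let $M(w):=\mathbb E[e^{wV}]$ for $0\le\operatorname{Re}w\le b$. Then there is an analytic function $h$ on $\Omega$ such that, for every $k\in\mathbb N_0$,*
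$$M(w)=w\,\psi'(w)\,h(\psi(w)) \tag{12}$$
*for all $w$ near $w_k$ with $\operatorname{Re}w>0$.*

*Proof.* Let $X$ be the Lévy process with exponent $\psi(it)$. For all but countably many $s>0$, the variable $X_{\lambda_0+s}+V$ has no atom at $0$, so its sign has mean zero. Replace $s$ by an independent exponential time of rate $z>0$ and apply (2). This gives
$$\mathrm{p.v.}\int_{i\mathbb R}M(w)e^{\lambda_0\psi(w)}\frac z{z-\psi(w)}\,\frac{\mathrm dw}w=0 .$$
Subtracting the same identity for $z=1$, we find that
$$J(z):=\frac1{2\pi i}\int_{i\mathbb R}\frac{W(w)}{z-\psi(w)}\,\mathrm dw,\qquad W(w):=\frac{M(w)e^{\lambda_0\psi(w)}\psi(w)}{w\,(1-\psi(w))},$$
vanishes for $z>0$, $z\ne1$. The integrand is bounded near $0$ and is $\mathcal O(|w|^{-2})$ at infinity, so $J$ is analytic off $\mathcal C$. Therefore $J\equiv0$ to the right of $\mathcal C$.

Since $\psi'(w_k)=-2/(1+p)$ is negative, we can take a small open disc $\Delta$ centered at $w_k$ with the following properties. The function $\psi$ is injective on $\overline\Delta$. It maps the left half of $\Delta$ to the right of $\mathcal C$, and the right half into $\Omega$. Finally, $W$ is analytic in the right half and continuous on its closure.

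Define $\tilde J$ like $J$, with the vertical diameter of $\Delta$ replaced by the right semicircle. Then $\tilde J$ is analytic on $\psi(\Delta)$. By Cauchy's theorem, $\tilde J=J=0$ on the image of the left half, so $\tilde J\equiv0$ on $\psi(\Delta)$. For $w$ in the right half, the residue theorem now gives
$$J(\psi(w))=J(\psi(w))-\tilde J(\psi(w))=\frac{W(w)}{\psi'(w)}.$$
This is (12) with $h(z):=e^{-\lambda_0z}(1-z)J(z)/z$. ∎

*Proof of Theorem 2.* Assume that $\mathbb E[e^{bV}]<\infty$, so that $M$ is bounded and continuous on $0\le\operatorname{Re}w\le b$. By analytic continuation, (12) persists along any path in $0<\operatorname{Re}w<b$ that starts next to some $w_k$ and on which the continuation of $\psi$ stays in $\Omega$. We check the latter condition with (11).

*Part 1.* Suppose that $p>0$ and $b>\log(1+2/p)$. On the horizontal line through $w_k$,
$$\psi(x+w_k)=\xi(x)-w_k,\qquad\xi(x):=\frac qp\log\frac q{1+pe^x}-x<-\gamma\quad\text{for }x>0.$$
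Since $\psi'$ has period $2\pi i$, we obtain
$$M(x+w_k)=(x+w_k)\,\psi'(x+w_0)\,h(\xi(x)-w_k),\qquad0<x<b,\quad k\in\mathbb N_0, \tag{13}$$
where $\psi'(x+w_0)\ne0$.

Now let $\log(1+2/p)<x<b$, and move vertically from $x+w_0$ to $x+w_1$. On this segment, $|1-pe^w|>1+p$, so $\operatorname{Re}\psi<-\gamma$. Meanwhile, $1-pe^w$ winds once around the origin, so the continuation of $\psi$ ends at $\xi(x)-w_1-2\pi iq/p$. The functions $M$ and $\psi'$ are single-valued. Comparing with (13) for $k=1$ therefore gives
$$h(\xi(x)-w_1-2\pi iq/p)=h(\xi(x)-w_1).$$
This holds for an interval of values of $x$, so $h$ has period $2\pi iq/p$ on $\{\operatorname{Re}z<-\gamma\}$.

Since $M$ is bounded, (13) also shows that $h(\xi(x)-w_k)\to0$ as $k\to\infty$. Let $k\to\infty$ along a sequence for which the distance from $kp/q$ to $\mathbb Z$ tends to zero. Periodicity then yields $h(\xi(x)-w_0)=0$ for all $x\in(0,b)$. By (13), $M$ vanishes on a segment, and hence identically. This contradicts $M(0)=1$.

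*Part 2.* Suppose that $p=0$ and $b=b_0$. Recall the curves $w(y)$ and the number $y_0$ from the proof of Lemma 2, and note that $b_0\ge\log y_0>1$.

Let $y\in(2k\pi,(2k+1)\pi)$ satisfy
$$\operatorname{Re}w(y)<b_0\qquad\text{and}\qquad\psi(w(y))<-2. \tag{14}$$
Go horizontally from $w_k$ to $w_k+\operatorname{Re}w(y)$, and then vertically down to $w(y)$. After leaving $w_k$, the real part $\operatorname{Re}\psi(x+iy')=e^x\cos y'-1-x$ stays below $-2$ on this path. Hence (12) holds near $w(y)$. We use this twice.

First, (14) holds for $y=2$, where $\operatorname{Re}w(2)\approx0.79$ and $\psi(w(2))\approx-2.70$. As $y$ decreases to $0$, the point $w(y)$ tends to $0$ inside the strip, and $\psi(w(y))$ increases to $0$ through negative values. So (12) persists, and
$$\lim_{z\uparrow0}z\,h(z)=\lim_{y\downarrow0}\frac{M(w(y))\,\psi(w(y))}{w(y)\,\psi'(w(y))}=\frac12. \tag{15}$$

Second, let $y_1\approx7.725$ be the root of $\tan y=y$ in $(2\pi,5\pi/2)$. Since $y_1>e^2$,
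$$\psi(w(y_1))=-\log\frac{y_1}{\sin y_1}<-2 .$$
In particular, $y_0<y_1$. The derivative of $\operatorname{Re}w(y)$ is $1/y-\cot y$, which is negative on $(2\pi,y_1)$. Hence $\operatorname{Re}w(y)<b_0$ and $\psi(w(y))<0$ for all $y\in(y_0,y_1]$. Thus (14) holds at $y_1$, and (12) persists along this whole arc.

As $y\downarrow y_0$, we have $\psi(w(y))\uparrow0$ and $w(y)\psi'(w(y))\to w(y_0)^2\ne0$. By (12) and (15), $|M(w(y))|\to\infty$. This contradicts the boundedness of $M$. ∎
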